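\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm,algpseudocode}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}{Example}[section]
\newtheorem{rem}[dfn]{Remark}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Inertial Factors for a Projection Method with Line Search: an Exact Criterion on Convex Sets and a Resonance on Affine Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Shehu and Iyiola proved weak convergence of an inertial projection method for monotone variational inequalities on affine sets, for operators uniformly continuous on bounded sets and nondecreasing inertial factors $\alpha_n\le\alpha<1/3$. We extend the method to closed convex sets by projecting the extrapolated point. Among all nonnegative sequences with $\sup\alpha_n<1$, we then characterize those for which it converges on every such problem. For each of the others we construct an infinite-dimensional problem on which the iterates tend to infinity. For monotone sequences the criterion is $\sum(\alpha_n-1/3)_+^2<\infty$, and it is sharp even without constraints. For certain asymptotically $2$-periodic sequences, affine sets behave differently: the method converges on all affine problems if and only if an explicit ratio is not an integer power of the backtracking factor.
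\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $F:C\to H$ a monotone mapping. We consider the variational inequality
\begin{equation}\label{VI}
\text{find } x\in C \text{ with } \langle F(x),y-x\rangle\ge0\quad\forall y\in C,
\end{equation}
and write $\SOL$ for its set of solutions.

The methods of Iusem and Svaiter \cite{IS} and of Solodov and Svaiter \cite{SS} solve \eqref{VI} without a Lipschitz constant. They backtrack along a segment, by a factor $\gamma\in(0,1)$, until they find a half-space that separates the current point from $\SOL$. Shehu and Iyiola \cite{SI} applied such a step at the point $x_n+\alpha_n(x_n-x_{n-1})$. They obtained weak convergence when $C$ is affine, $F$ is uniformly continuous on bounded sets, and
\begin{equation}\label{third}
0\le\alpha_n\le\alpha_{n+1}\le\alpha<1/3 .
\end{equation}
They remarked without proof that convex sets can also be treated, and they raised the problem of going beyond $1/3$.

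Condition \eqref{third} comes from the inertial proximal method of Alvarez and Attouch \cite{AA}. Other sufficient conditions for proximal and fixed point iterations are given in \cite{AC,CP,Dong,MFP}. Factors up to $1$ are known to be allowed in the proximal method when every second factor is zero \cite{IH,MP}. Sharpness is usually tested on plane rotations; see \cite[Section 3.2]{CP}. For the present method this familiar test goes as follows.

\begin{exm}\label{rot}
Take $C=H=\mathbb C$ and $F(\zeta)=-i\lambda\zeta$ with $\lambda>0$. The first trial step is accepted, and $x_{n+1}=(x_n+\alpha_n(x_n-x_{n-1}))/(1-i\lambda)$. For $\alpha_n\equiv\alpha<1$, one characteristic root has squared modulus $1+(3\alpha-1)(1-\alpha)^{-3}\lambda^2+O(\lambda^4)$. So a constant factor cannot exceed $1/3$.
\end{exm}

Example \ref{rot} does not decide what happens when the factors tend to $1/3$ or vary irregularly. We treat all sequences with $0\le\alpha_n\le\alpha<1$, for a version of the method that is defined on every closed convex set (Algorithm \ref{alg}). Put
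\begin{equation}\label{bn}
b_n:=\alpha_n+\alpha_n\alpha_{n+1}+\alpha_n\alpha_{n+1}\alpha_{n+2}+\cdots .
\end{equation}
We say that $\{\alpha_n\}$ satisfies \emph{condition} (S) if there are $g_n\in[0,1]$ and $\varepsilon_n\ge0$ with
\begin{equation}\tag{S}
b_n^2\le(1+\varepsilon_n)(1-g_n)g_{n+1}\quad(n\ge1),\qquad \sum_n\varepsilon_n^2<\infty .
\end{equation}
For solvable problems with $F$ monotone and uniformly continuous on bounded sets, we prove the following.

\begin{itemize}
\item[(A)] For any fixed line search parameters, the method converges weakly on every problem if and only if (S) holds. If (S) fails, there is an infinite-dimensional problem on which $\|x_n\|\to\infty$ (Theorems \ref{suff} and \ref{nec}).
\item[(B)] For monotone sequences, (S) is equivalent to $\sum(\alpha_n-1/3)_+^2<\infty$, and the counterexample can be taken with $C=H$. It then lies in the setting of \cite{SI} (Theorem \ref{mono}).
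\item[(C)] On affine sets the answer can depend on the arithmetic of $\gamma$ (Theorem \ref{res}). For instance, add $((n+9)\log(n+9))^{-1/2}$ to the $n$th term of $\frac12,\frac15,\frac12,\frac15,\dots$. With these factors the method converges on every affine problem if and only if $5/8$ is not an integer power of $\gamma$. For every $\gamma$ it diverges on some problem with a convex feasible set.
\end{itemize}

The method chooses its own steps, so a counterexample must make the line search produce the harmful ones. Without constraints these steps are powers of $\gamma$, and monotonicity prevents $F$ from compensating for the rounding. This is the source of (C). A non-affine set can shorten the search direction and so remove the restriction.

Some of our tools are borrowed. The weights $1+b_{n+1}$ are those of Attouch and Cabot \cite{AC}. They also appear in the lower bound of Ma and Zhang \cite{MZ} for heavy-ball schedules, whose construction, like ours, keeps opening new coordinates. Sequences of the form $(1-g_n)g_{n+1}$ are Wall's chain sequences, and their relation to positive tridiagonal forms is classical \cite{Chihara,Wall}. We know of no published necessary and sufficient condition for this method, nor of an earlier instance of (C).

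Section \ref{S2} collects standard facts and Section \ref{S3} states the method. Section \ref{S4} proves convergence under (S), and Section \ref{S5} constructs the counterexamples. Section \ref{S6} treats affine sets, and Section \ref{S7} lists what remains open.

\section{Preliminaries}\label{S2}

We write $t_+=\max\{t,0\}$. The metric projection onto $C$ is characterized by $P_Cx\in C$ and
\begin{equation}\label{proj}
\langle x-P_Cx,\,y-P_Cx\rangle\le0\quad\forall y\in C .
\end{equation}
The mapping $I-P_C$ is monotone and nonexpansive \cite{BC}. A uniformly continuous mapping on a bounded convex set is bounded, as one sees by subdividing segments.

\begin{lem}[Minty; see \cite{KS}]\label{minty}
If $F$ is continuous and monotone, then $z\in C$ belongs to $\SOL$ if and only if $\langle F(x),x-z\rangle\ge0$ for all $x\in C$.
\end{lem}

\begin{lem}[Opial; see \cite{BC}]\label{opial}
Let $Z\subset H$ be nonempty. If $\|x_n-z\|$ converges for each $z\in Z$ and all weak sequential cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.
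\end{lem}

\begin{lem}\label{seq}
Let $0\le\varrho<1$, $f_n\ge0$ and $|z_{n+1}|\le\varrho|z_n|+f_n$ for $m\le n<m'$. Then, for $1\le p\le\infty$,
$$\|(z_n)_{m\le n\le m'}\|_p\le\frac{|z_m|+\|(f_n)_{m\le n<m'}\|_p}{1-\varrho}.$$
\end{lem}

\begin{proof}
Minkowski's inequality gives $\|z\|_p\le|z_m|+\varrho\|z\|_p+\|f\|_p$.
\end{proof}

\section{The Method}\label{S3}

The next two assumptions are in force throughout. A \emph{problem} is a triple $(H,C,F)$ that satisfies the first. It is \emph{affine} if $C$ is affine.

\begin{asm}\label{A1}
The set $C\subset H$ is nonempty, closed and convex. The mapping $F:C\to H$ is monotone and uniformly continuous on bounded subsets of $C$, and $\SOL\neq\emptyset$.
\end{asm}

\begin{asm}\label{A2}
We have $\sigma,\gamma\in(0,1)$ and $0\le\alpha_n\le\alpha<1$ for all $n$.
\end{asm}

Let $r(x):=x-P_C(x-F(x))$. By \eqref{proj},
\begin{equation}\label{resid}
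\langle F(x),r(x)\rangle\ge\|r(x)\|^2\quad\forall x\in C .
\end{equation}

\begin{algorithm}[H]
\caption{Inertial projection method on a convex set}\label{alg}
\begin{algorithmic}[1]
\State Take $x_0=x_1\in C$ and $n=1$.
\State Put $w_n=P_C(x_n+\alpha_n(x_n-x_{n-1}))$. Stop if $r(w_n)=0$.
\State Let $\eta_n$ be the largest of $1,\gamma,\gamma^2,\dots$ for which $y_n=w_n-\eta_nr(w_n)$ satisfies
\begin{equation}\label{armijo}
\langle F(y_n),r(w_n)\rangle\ge\tfrac\sigma2\|r(w_n)\|^2 .
\end{equation}
\State Put $x_{n+1}=P_{C_n}(w_n)$, where $C_n=\{x\in C:\langle F(y_n),x-y_n\rangle\le0\}$.
\State Increase $n$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

The line search terminates by \eqref{resid} and continuity. Since $y_n\in C$, Lemma \ref{minty} gives $\SOL\subset C_n$. If the method stops, then $w_n\in\SOL$. We say that it \emph{converges on a problem} if, from every starting point, it stops or $\{x_n\}$ converges weakly to a solution.

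\begin{rem}
For affine $C$ the projection in Step 2 does nothing, and we recover Algorithm 1 of \cite{SI}. We read the set $C_n$ of that paper as a subset of $C$, which keeps the iterates in the domain of $F$. In our counterexamples the extrapolated points lie in $C$, and so do their projections onto the full half-spaces. They therefore apply under either reading, with or without the projection in Step 2.
\end{rem}

With $b_n$ as in \eqref{bn}, put $t_n:=1+b_{n+1}$. We shall often use
$$b_n=\alpha_nt_n,\qquad 1\le t_n\le1/(1-\alpha).$$

\begin{lem}\label{easy}
\begin{itemize}
\item[(a)] If $\sum(\alpha_n-1/3)_+^2<\infty$, then {\rm(S)} holds.
\item[(b)] If {\rm(S)} holds, then $\limsup\frac1N\sum_{n\le N}b_n\le\frac12$ and $\limsup(\alpha_1\cdots\alpha_N)^{1/N}\le\frac13$.
\item[(c)] The sequence $a,a',a,a',\dots$ satisfies {\rm(S)} if and only if $a+a'+3aa'\le1$.
\end{itemize}
\end{lem}

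\begin{proof}
(a) Since $b_n-\frac12=\alpha_n(b_{n+1}-\frac12)+\frac32(\alpha_n-\frac13)$, we have
$(b_n-\frac12)_+\le\frac32\sum_{j\ge0}\alpha^j(\alpha_{n+j}-\frac13)_+$. This is square summable. Take $g_n=\frac12$ and $\varepsilon_n=(4b_n^2-1)_+$.

(b) Condition (S) gives $b_n\le\frac12(1-g_n+g_{n+1})+\varepsilon_n$, and the first claim follows by summation. For the second, write
$$\alpha_1\cdots\alpha_N=\frac{1+b_1}{1+b_{N+1}}\prod_{n\le N}\frac{b_n}{1+b_n},$$
and use the arithmetic-geometric mean inequality and the concavity of $b/(1+b)$.

(c) Here
\begin{equation}\label{per}
b_n+b_{n+1}=\frac{a+a'+2aa'}{1-aa'} .
\end{equation}
If this is at most $1$, take $g_n=1-b_n$ and $\varepsilon_n=0$. Otherwise (b) excludes (S).
\end{proof}

\section{Convergence Analysis}\label{S4}

Let Algorithm \ref{alg} generate an infinite sequence. In the next three lemmas, $g_n\in[0,1]$ and $\{\varepsilon_n\}$ is any bounded nonnegative sequence with
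\begin{equation}\label{eq}
b_n^2=(1+\varepsilon_n)(1-g_n)g_{n+1}.
\end{equation}
The letter $L$ denotes constants that depend only on $\alpha$ and $\sup\varepsilon_n$. We fix a solution and translate it to the origin. Define
\begin{gather*}
v_n=x_n-x_{n-1},\qquad k_n=v_{n+1}-\alpha_nv_n,\qquad R_n=\max_{j\le n}\|x_j\|,\\
A_n=\sqrt{g_{n+1}}\,v_{n+1}-\sqrt{(1+\varepsilon_n)(1-g_n)}\,v_n,\qquad
D_n=\|A_n\|^2-2t_n\langle k_n,x_{n+1}\rangle,\\
\Gamma_n=\|x_n\|^2+2b_n\langle x_n,v_n\rangle+(1-g_n)\|v_n\|^2 .
\end{gather*}
Note that $\|x_{n+1}\|\le\|w_n\|\le3R_n$, and that
\begin{equation}\label{gA}
\sqrt{g_{n+1}}A_n=g_{n+1}v_{n+1}-b_nv_n .
\end{equation}
If $\|x_m\|\ge\|x_{m-1}\|$, then $\langle x_m,v_m\rangle\ge0$. Hence
\begin{equation}\label{record}
R_n^2\le\max_{1\le m\le n}\Gamma_m .
\end{equation}

The composition $P_{C_n}P_C$ need not be firmly quasi-nonexpansive. The first lemma shows that the extra projection costs at most half of $\|A_n\|^2$.

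\begin{lem}\label{energy}
For all $n\ge1$,
\begin{gather}
\Gamma_{n+1}+D_n=\Gamma_n+\varepsilon_n(1-g_n)\|v_n\|^2,\label{id}\\
\|A_n\|^2\le2D_n,\qquad 2t_n|\langle k_n,x_{n+1}\rangle|\le D_n.\label{D}
\end{gather}
\end{lem}

\begin{proof}
Substituting $x_n=x_{n+1}-v_{n+1}$ in $\Gamma_n$ and using $b_n=\alpha_nt_n$, we find
$$\Gamma_{n+1}-\Gamma_n=2t_n\langle k_n,x_{n+1}\rangle+2b_n\langle v_n,v_{n+1}\rangle-g_{n+1}\|v_{n+1}\|^2-(1-g_n)\|v_n\|^2 .$$
By \eqref{eq}, this is \eqref{id}.

Put $p=x_n+\alpha_nv_n-w_n$, so that $k_n=x_{n+1}-w_n-p$. Since $0\in C_n$ and $0,x_n\in C$, \eqref{proj} gives
$$\langle x_{n+1}-w_n,x_{n+1}\rangle\le0,\qquad\langle p,w_n\rangle\ge0,\qquad\alpha_n\langle p,v_n\rangle\ge\|p\|^2 .$$
The first two inequalities yield
$$\langle k_n,x_{n+1}\rangle\le\langle p,w_n-x_{n+1}\rangle=-\langle p,k_n\rangle-\|p\|^2 .$$
If $\alpha_n=0$, then $p=0$. Otherwise $g_{n+1}>0$, and \eqref{gA} gives
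$k_n=A_n/\sqrt{g_{n+1}}+(t_n/g_{n+1}-1)\alpha_nv_n$. As $t_n\ge g_{n+1}$, the third inequality gives
$$\langle k_n,x_{n+1}\rangle\le\frac{\|p\|\|A_n\|}{\sqrt{g_{n+1}}}-\frac{t_n\|p\|^2}{g_{n+1}}\le\frac{\|A_n\|^2}{4t_n}.$$
In both cases $D_n\ge\frac12\|A_n\|^2$, and so $\|A_n\|^2-D_n\in[-D_n,D_n]$.
\end{proof}

\begin{lem}\label{quartic}
\begin{itemize}
\item[(a)] For $n\ge3$,
$$(1-g_n)\|v_n\|^2+g_{n+1}\|v_{n+1}\|^2\le LR_n\big(\sqrt{D_{n-2}}+\sqrt{D_{n-1}}+\sqrt{D_n}\big).$$
\item[(b)] There is a constant $L_1$, depending also on the first iterates, such that
$$R_M^2+\sum_{n<M}D_n\le L_1\exp\Big(L\sum_{n<M}\varepsilon_n^2\Big)\quad\text{for all }M .$$
\end{itemize}
\end{lem}

\begin{proof}
(a) By definition $D_n\le LR_n^2$, so $D_n\le LR_n\sqrt{D_n}$. Put $\pi_n=\langle v_n,x_n\rangle$. By \eqref{gA},
$t_nk_n=(t_n-g_{n+1})v_{n+1}+\sqrt{g_{n+1}}A_n$. Taking the inner product with $x_{n+1}$ and using \eqref{D}, we get
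\begin{equation}\label{I}
(1-g_{n+1}+b_{n+1})|\pi_{n+1}|\le LR_n\sqrt{D_n}.
\end{equation}
The inner product of \eqref{gA} with $x_n$ gives
$$g_{n+1}\|v_{n+1}\|^2=g_{n+1}\pi_{n+1}-b_n\pi_n-\sqrt{g_{n+1}}\langle A_n,x_n\rangle .$$
Multiply by $1-g_{n+1}$ and apply \eqref{I} at $n$ and at $n-1$:
\begin{equation}\label{II}
g_{n+1}(1-g_{n+1})\|v_{n+1}\|^2\le LR_n\big(\sqrt{D_{n-1}}+\sqrt{D_n}\big).
\end{equation}
The definition of $A_n$ and \eqref{D} also give
\begin{equation}\label{III}
\big|g_{n+1}\|v_{n+1}\|^2-(1+\varepsilon_n)(1-g_n)\|v_n\|^2\big|\le LR_n\sqrt{D_n}.
\end{equation}

Choose $\kappa>0$ with $1-\kappa>\alpha\big(1+\sqrt{(1+\sup\varepsilon_j)\kappa}\,\big)$. By \eqref{eq} and $b_n\le\alpha(1+b_{n+1})$, we cannot have both $g_n<\kappa$ and $g_{n+1}>1-\kappa$. If $g_{n+1}\le1-\kappa$, then \eqref{II} bounds $g_{n+1}\|v_{n+1}\|^2$ as required. If $g_n\ge\kappa$, then \eqref{II} at $n-1$ bounds $(1-g_n)\|v_n\|^2$. In either case \eqref{III} bounds the other term.

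(b) By (a) and Young's inequality, for $n\ge3$ the last term of \eqref{id} is at most $\frac16(D_{n-2}+D_{n-1}+D_n)+L\varepsilon_n^2R_n^2$. Summing, we find a constant $S_1$ such that
$$\Gamma_M+\frac12\sum_{n<M}D_n\le S_M:=S_1+L\sum_{n<M}\varepsilon_n^2R_n^2\quad(M\ge1).$$
By \eqref{record}, $R_M^2\le S_M$. Thus $S_{M+1}\le(1+L\varepsilon_M^2)S_M$. Since $\Gamma_M\ge-LR_M^2$, the claim follows.
\end{proof}

\begin{lem}\label{finish}
If $\sum\varepsilon_n(1-g_n)\|v_n\|^2<\infty$, then $\{x_n\}$ converges weakly to a solution.
\end{lem}

\begin{proof}
By \eqref{id}, $\{\Gamma_n\}$ is bounded above, so $\{x_n\}$ is bounded by \eqref{record}. Hence $\{\Gamma_n\}$ is bounded below, $\sum D_n<\infty$, and $\Gamma_n$ converges. Lemma \ref{quartic}(a) gives $v_n\to0$, so $\|x_n\|$ converges. The hypothesis does not depend on which solution was placed at the origin. Therefore $\|x_n-z\|$ converges for every $z\in\SOL$. Also $w_n-x_n\to0$ and $x_{n+1}-w_n\to0$.

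The rest is the usual line search argument, as in \cite{SI}. Write $r_n=r(w_n)$. The sequences $F(w_n)$, $r_n$, $y_n$ and $F(y_n)$ are bounded, and
$$\tfrac\sigma2\eta_n\|r_n\|^2\le\langle F(y_n),w_n-y_n\rangle\le\langle F(y_n),w_n-x_{n+1}\rangle\to0 .$$
Suppose that $\|r_n\|\ge\delta>0$ along a subsequence. Along it $\eta_n\to0$, so eventually the point $\bar y_n=w_n-\gamma^{-1}\eta_nr_n$ was tried and rejected. By \eqref{resid}, $\|F(w_n)-F(\bar y_n)\|\ge\delta/2$. This contradicts uniform continuity, and so $r_n\to0$.

For $x\in C$, monotonicity and \eqref{proj} give
$$\langle F(x),x-w_n\rangle\ge\langle F(w_n),x-w_n\rangle\ge\langle r_n,x-w_n+r_n\rangle-\langle F(w_n),r_n\rangle\to0 .$$
By Lemma \ref{minty}, every weak cluster point is a solution. Now apply Lemma \ref{opial}.
\end{proof}

\begin{thm}\label{suff}
Let Assumption \ref{A2} and condition {\rm(S)} hold. Then Algorithm \ref{alg} converges on every problem.
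\end{thm}

\begin{proof}
Lowering $g_2,g_3,\dots$ in turn makes each inequality in (S) an equality without violating the next one. So we may assume \eqref{eq}. By Lemma \ref{quartic}(b), $R_n$ is bounded and $\sum D_n<\infty$. By Lemma \ref{quartic}(a), the sequence $(1-g_n)\|v_n\|^2$ is square summable. The Cauchy--Schwarz inequality now gives the hypothesis of Lemma \ref{finish}.
\end{proof}

\section{Counterexamples}\label{S5}

We first find small step sizes with which inertia amplifies a rotation. Next we convert this growth into a drift along the axis of rotation, so that the values of the operator along the orbit tend to zero. Finally we add coordinates that force Algorithm \ref{alg} to take these steps.

\begin{dfn}
A set $\Lambda\subset(0,\infty)$ is \emph{amplifying} if for all $N\ge1$, $K\ge1$ and $\bar\lambda>0$ there are $N'>N$ and $\lambda_N,\dots,\lambda_{N'-1}\in\Lambda\cap(0,\bar\lambda]$ such that
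\begin{equation}\label{amp}
\sum_{n=N}^{N'-1}\big(2b_ns_ns_{n+1}-s_{n+1}^2-K\lambda_n^4\big)>K,
\end{equation}
where $s_N=0$ and $s_{n+1}=\alpha_ns_n+\lambda_n$.
\end{dfn}

\begin{lem}\label{dual}
If {\rm(S)} fails, then $(0,\infty)$ is amplifying.
\end{lem}

\begin{proof}
Fix $N,K,\bar\lambda$. Increasing $K$, we may assume $\sup b_n<K\bar\lambda^2$. For $M>N$ consider nonnegative vectors $s=(s_{N+1},\dots,s_M)$, with $s_N=s_{M+1}=0$, and put
$$Q(s)=\sum_{n=N}^{M-1}(2b_ns_ns_{n+1}-s_{n+1}^2),\qquad \mathcal E_M=\max_s\Big(Q(s)-K\sum s_n^4\Big).$$

Suppose that $\mathcal E:=\sup_M\mathcal E_M<\infty$. Let $s$ maximize $Q(s)-K\sum s_n^4+\frac1M\sum s_n$. The partial derivative at a zero coordinate would be positive. So $s_n>0$ and
$$b_{n-1}s_{n-1}+b_ns_{n+1}+\frac1{2M}=s_n(1+2Ks_n^2)\qquad(N<n\le M).$$
Multiplying by $s_n$ and summing gives $K\sum s_n^4\le\mathcal E+\frac1{2M}\sum s_n$. As $s_n\le1+s_n^4$, it follows that $\sum s_n^4\le2\mathcal E+1$. The numbers $g_n=b_{n-1}s_{n-1}/(s_n(1+2Ks_n^2))$ lie in $[0,1]$ and satisfy
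$$b_n^2\le(1+2Ks_n^2)(1+2Ks_{n+1}^2)(1-g_n)g_{n+1}\qquad(N<n<M).$$
Let $M\to\infty$ along a subsequence on which every $s_n$ and $g_n$ converges. The limit satisfies $\sum s_n^4<\infty$, so we obtain (S) for the indices $n>N$. Setting $g_1=\dots=g_{N+1}=\frac12$ and taking $\varepsilon_1,\dots,\varepsilon_{N+1}$ large gives (S) for all $n$. This is a contradiction.

Hence $\mathcal E_M>K$ for some $M$. Let $s^*$ attain $\mathcal E_M$. Stationarity at its largest coordinate gives $1+2K(\max s_n^*)^2\le2\sup b_n$, so $\max s^*_n<\bar\lambda$. Starting from $s^*$, replace $s_{n+1}$ by $\max\{s_{n+1},\alpha_ns_n\}$ for $n=N,\dots,M-1$ in turn. This does not decrease $Q$, because
$$\partial Q/\partial s_{n+1}=2(b_ns_n+b_{n+1}s_{n+2}-s_{n+1})\ge0\quad\text{while } s_{n+1}\le\alpha_ns_n .$$
For the resulting vector, $\lambda_n:=s_{n+1}-\alpha_ns_n\in[0,s^*_{n+1}]$. Thus \eqref{amp} holds with $N'=M$. It persists when the zero values of $\lambda_n$ are made slightly positive.
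\end{proof}

\subsection{An orbit in three dimensions}

Regard $E=\mathbb C\times\mathbb R$ as Euclidean $3$-space, with coordinates $x=(\zeta(x),u(x))$. A \emph{model operator} is a mapping
$$G(x)=(-i\zeta(x),0)+\sum_j\omega_j(1+c_j^2)(x-P_{\mathcal K_j}x),\qquad\mathcal K_j=\{(\zeta,u):|\zeta|\le c_ju\},$$
where the sum is finite or countable, $0<c_j\le1$, $\omega_j>0$ and $\sum\omega_j\le1$. It is monotone and $3$-Lipschitz, and $G(0)=0$. On $\Omega=\{\zeta\ne0,\ u>0\}$ we have $G=((\nu-i)\zeta,-\mu|\zeta|)$, where
$$\nu=\sum_j\omega_j\Big(1-\frac{c_ju}{|\zeta|}\Big)_+,\qquad\mu=\sum_j\omega_jc_j\Big(1-\frac{c_ju}{|\zeta|}\Big)_+,\qquad0\le\mu\le\nu\le1 .$$

For $w=(\zeta,u)\in\Omega$ and $0<\lambda\le\gamma$, let $\eta$ be the power of $\gamma$ with $\gamma\eta<\lambda\le\eta$. The \emph{model step} from $w$ to $x^+$ is
\begin{equation}\label{step}
\begin{gathered}
d=\Big(\frac\lambda\eta(\nu(w)-i)\zeta,\,-\mu(w)|\zeta|\Big),\qquad y=w-\eta d,\\
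\theta=\frac{\langle G(y),w-y\rangle}{\|G(y)\|^2},\qquad x^+=w-\theta G(y).
\end{gathered}
\end{equation}
If $\lambda$ is a power of $\gamma$, then $d=G(w)$. In this subsection the constants in $O(\cdot)$ depend only on $\alpha$ and $\gamma$. All steps are at most a number $\lambda_*=\lambda_*(\alpha,\gamma)\le\gamma$, which we decrease finitely many times.

\begin{lem}\label{one}
The model step satisfies $y,x^+\in\Omega$, $\zeta(y)=(1+O(\lambda))\zeta$, and
\begin{gather}
\langle G(y),d\rangle\ge\tfrac34\|d\|^2,\qquad\lambda/2\le\theta\le2\lambda/\gamma,\label{acc}\\
\Log(\zeta(x^+)/\zeta)=\theta(i-\nu(y))+O(\lambda^2),\label{rough}\\
\Log(\zeta(x^+)/\zeta)=-\Log(1-i\lambda)+O(\lambda\nu(y)).\label{fine}
\end{gather}
\end{lem}

\begin{proof}
We have $\zeta(y)=(1+i\lambda-\lambda\nu(w))\zeta$ and $u(y)\ge u$. Moreover,
$$\|G(y)-G(w)\|\le3\eta\|d\|\le3\eta\|G(w)\|,\qquad\langle G(w),d\rangle\ge\|d\|^2,$$
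and $\eta\langle G(w),d\rangle/\|G(w)\|^2\in[\lambda,\eta]$. These relations give \eqref{acc}. Then $u(x^+)\ge u$, and $\zeta(x^+)=\zeta+\theta(i-\nu(y))\zeta(y)$ gives \eqref{rough}.

The function $h=|\zeta|\nu=\sum\omega_j(|\zeta|-c_ju)_+$ is nondecreasing in $|\zeta|$, nonincreasing in $u$, and $1$-Lipschitz in each. Since $|\zeta(y)|\ge|\zeta|-\lambda h(w)$ and $u(y)\le u+\eta h(w)$, we get $h(y)\ge h(w)/2$. Thus $\nu(w)\le4\nu(y)$, and
$$G(y)=(-i(1+i\lambda)\zeta,0)+O(\nu(y)|\zeta|),\qquad w-y=(-i\lambda\zeta,0)+O(\lambda\nu(y)|\zeta|).$$
As $\|G(y)\|\ge|\zeta|/2$, we obtain $\theta=\lambda/(1+\lambda^2)+O(\lambda\nu(y))$. Hence $\zeta(x^+)/\zeta=(1-i\lambda)^{-1}+O(\lambda\nu(y))$.
\end{proof}

Given steps $\lambda_n\in(0,\lambda_*]$, the \emph{model orbit} starts at $x_0=x_1=(\frac12,1)$. The point $x_{n+1}$ is obtained from $w_n=x_n+\alpha_n(x_n-x_{n-1})$ by \eqref{step} with $\lambda=\lambda_n$. We write $x_n=(\zeta_n,u_n)$, attach the index $n$ to $\eta,d,y,\theta$, and put $\nu_n=\nu(y_n)$.

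\begin{lem}\label{orbit}
The model orbit is well defined. There is $K_0=K_0(\alpha,\gamma)\ge1$ such that the following hold for $n\ge1$ and $1\le m\le m'$.
\begin{itemize}
\item[(a)] The ratios of $|\zeta_{n+1}|$, $|\zeta(w_n)|$ and $|\zeta(y_n)|$ to $|\zeta_n|$ lie in $(\frac12,2)$. Also $1\le u_n\le u(w_n)\le u(y_n)$ and
$u_{n+1}\ge u(w_n)+\frac12\lambda_n\mu(y_n)|\zeta(y_n)|$.
\item[(b)] If $|\zeta_j|\le2$ for all $j\le m'$, then $u_{j+1}\le u_j+1$ and $u(y_j)\le u_j+1$ for $1\le j\le m'$, and
$u_{m'}-u_m\le K_0\big(1+\sum_{n=m}^{m'-1}\lambda_n\nu_n\big)$.
\item[(c)] $\log|\zeta_{m'}/\zeta_m|\le\log2+\sum_{n=m}^{m'-1}\lambda_n(K_0\lambda_n-\nu_n/2)$.
\item[(d)] With $s_m=0$ and $s_{n+1}=\alpha_ns_n+\lambda_n$,
$$2\log|\zeta_{m'}/\zeta_m|\ge\sum_{n=m}^{m'-1}\big(2b_ns_ns_{n+1}-s_{n+1}^2-K_0\lambda_n^4-K_0\lambda_n\nu_n\big)-K_0 .$$
\end{itemize}
\end{lem}

\begin{proof}
Put $\varphi_n=\Log(\zeta_n/\zeta_{n-1})$. Then $\zeta(w_n)=\zeta_n\exp\Phi_n(\varphi_n)$, where
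\begin{equation}\label{Phi}
\Phi_n(z):=\Log\big(1+\alpha_n(1-e^{-z})\big)=\alpha_nz-\tfrac12\alpha_n(1+\alpha_n)z^2+l_nz^3+O(|z|^4)
\end{equation}
with bounded real $l_n$. On a disc about $0$ that depends only on $\alpha$, we have $|\Phi_n'|\le\varrho:=(1+\alpha)/2$. By Lemma \ref{one},
\begin{equation}\label{phi}
\varphi_{n+1}=\Phi_n(\varphi_n)+\Log(\zeta_{n+1}/\zeta(w_n)),\qquad|\varphi_{n+1}|\le\varrho|\varphi_n|+O(\lambda_n).
\end{equation}
The last coordinate satisfies
$$u_{n+1}-u_n=\alpha_n(u_n-u_{n-1})+\theta_n\mu(y_n)|\zeta(y_n)| .$$
By induction, $\varphi_n=O(\lambda_*)$ stays in the disc, $u_n$ is nondecreasing, and $w_n\in\Omega$. Part (a) follows. Part (b) follows from the last display, $\mu\le\nu\le1$, and Lemma \ref{seq} with $p=\infty$ and $p=1$.

(c) By \eqref{rough}, $\re\varphi_{n+1}-\alpha_n\re\varphi_n=-\theta_n\nu_n+O(|\varphi_n|^2+\lambda_n^2)$. For any sequence $\{z_n\}$,
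\begin{equation}\label{tel}
\sum_{n=m}^{m'-1}t_n(z_{n+1}-\alpha_nz_n)=\sum_{n=m}^{m'-1}z_{n+1}+b_{m'}z_{m'}-b_mz_m .
\end{equation}
Apply this to $z_n=\re\varphi_n$. The boundary terms are $O(\lambda_*)$, and Lemma \ref{seq} gives $\sum|\varphi_n|^2=O(\lambda_*^2+\sum\lambda_n^2)$. Since $t_n\theta_n\ge\lambda_n/2$, we obtain (c).

(d) Let $\psi_m=0$ and $\psi_{n+1}=\Phi_n(\psi_n)-\Log(1-i\lambda_n)$. Again $\psi_n=O(\lambda_*)$. The norms below are taken over the interval from $m$ to $m'$, and each estimate uses Lemma \ref{seq}. By \eqref{fine} and \eqref{phi},
\begin{equation}\label{cmp}
\|\varphi-\psi\|_1=O\Big(1+\sum\lambda_n\nu_n\Big).
\end{equation}
Also $\|\psi\|_4+\|s\|_4=O(\|\lambda\|_4)$.

Write $\psi_n=X_n+iY_n$, and use \eqref{Phi} together with $-\Log(1-i\lambda)=i\lambda-\lambda^2/2-i\lambda^3/3+O(\lambda^4)$. First,
$$X_{n+1}=\alpha_nX_n+O(|\psi_n|^2+\lambda_n^2),\quad\text{so}\quad\|X\|_2=O(\|\lambda\|_4^2).$$
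Next, $Y_{n+1}=\alpha_nY_n+\lambda_n+O(|X_n||\psi_n|+|\psi_n|^3+\lambda_n^3)$. H\"older's inequality gives $\|Y-s\|_{4/3}=O(\|\lambda\|_4^3)$. Finally,
$$2(X_{n+1}-\alpha_nX_n)=\alpha_n(1+\alpha_n)s_n^2-\lambda_n^2+O\big(X_n^2+|\psi_n|^4+\lambda_n^4+|Y_n^2-s_n^2|\big).$$
By the preceding bounds, these error terms have sum $O(\sum\lambda_n^4)$. Since $\lambda_n=s_{n+1}-\alpha_ns_n$,
$$t_n\big(\alpha_n(1+\alpha_n)s_n^2-\lambda_n^2\big)=2b_ns_ns_{n+1}-s_{n+1}^2+b_ns_n^2-b_{n+1}s_{n+1}^2 .$$
Now apply \eqref{tel} to $X_n$. All boundary terms are bounded, and \eqref{cmp} gives (d).
\end{proof}

\begin{lem}\label{drift}
Let $\Lambda$ be amplifying. There are a model operator, with $c_j$ strictly decreasing to $0$, and steps $\lambda_n\in\Lambda\cap(0,\lambda_*]$ such that $\zeta_n\to0$ and $u_n\to\infty$.
\end{lem}

\begin{proof}
Put $N_0=1$ and $c_0=1$. At stage $k\ge1$ we choose $\omega_k$, $c_k$, $N_k>N_{k-1}$ and the steps $\lambda_n$ for $N_{k-1}\le n<N_k$. We require that the orbit of the operator $G_k$ with terms $1,\dots,k$ satisfy
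\begin{equation}\label{inv}
|\zeta_n|<2^{2-k}\ \ (N_{k-1}\le n\le N_k),\qquad|\zeta_{N_k}|<2^{-k},\qquad u_{N_k}>k .
\end{equation}
Adding terms of total weight $\omega$ changes the operator at $x$ by at most $2\omega\|x\|$, whatever their $c_j$. A finite part of the orbit depends continuously on such changes. So there is $\omega_k^*>0$ such that \eqref{inv} survives any addition of total weight at most $\omega_k^*$. We take $\omega_k=2^{-k}\min\{1,\omega_1^*,\dots,\omega_{k-1}^*\}$. Then \eqref{inv} holds for all later operators and for the full sum, which proves the lemma.

It remains to carry out stage $k$. Put
$$N=N_{k-1},\quad R=2^{-k},\quad U=N+k+7K_0+2,\quad c_k=\min\Big\{\frac{c_{k-1}}2,\frac R{4U}\Big\}.$$
For the orbit of $G_k$ we know that $|\zeta_N|<2R$ and $|\zeta_j|<2$ for $j\le N$. Hence $u_N\le N$ by Lemma \ref{orbit}(b). Continue the steps from time $N$ by infinitely many consecutive blocks satisfying \eqref{amp}, with $K=K_0+1$ and $\bar\lambda=\min\{\lambda_*,\omega_k/(8K_0)\}$. Let $T\le\infty$ be the first $n\ge N$ with $u(y_n)>U$.

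If $N\le n<T$ and $|\zeta_n|\ge R$, then $|\zeta(y_n)|\ge R/2$, so $\nu_n\ge\omega_k/2\ge4K_0\lambda_n$. Consider a finite $m'\in[N,T]$ with $|\zeta_{m'}|\ge R$. Let $m\ge N$ be the least index such that $|\zeta_n|\ge R$ on $[m,m']$. Then $|\zeta_m|<2R$, and Lemma \ref{orbit}(c) gives
$$-\log2<\log|\zeta_{m'}/\zeta_m|\le\log2-\frac14\sum_{n=m}^{m'-1}\lambda_n\nu_n .$$
Consequently $|\zeta_n|<4R\le2$ throughout $[N,T]$. The last sum is less than $6$, so Lemma \ref{orbit}(b) gives
\begin{equation}\label{exc}
u_{m'}-u_m\le7K_0 .
\end{equation}

Suppose that $T=\infty$, so that $u_n\le U$ for all $n$. For $G_k$ we have $\mu\ge c_k\nu$, and $\nu_n>0$ implies $|\zeta(y_n)|>c_k$. Lemma \ref{orbit}(a) then gives $u_{n+1}-u_n\ge\frac12c_k^2\lambda_n\nu_n$, so $\sum\lambda_n\nu_n<\infty$. By Lemma \ref{orbit}(d), each block increases $2\log|\zeta_n|$ by at least $1-K_0\sum_{\rm block}\lambda_n\nu_n$. This contradicts $|\zeta_n|<4R$.

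So $T<\infty$, and $u_T>U-1$. If $|\zeta_T|<R$, put $N_k=T$. Otherwise \eqref{exc} with $m'=T$ gives $u_m>N+k+1$. Then $m>N$, so $|\zeta_{m-1}|<R$, and we put $N_k=m-1$. In both cases $u_{N_k}>N+k$. Hence $N_k>N$ and \eqref{inv} holds. We discard the steps from $N_k$ on.
\end{proof}

\subsection{Forcing the line search}

\begin{lem}\label{lift}
Let $\Lambda$ be amplifying. There are a problem in a separable Hilbert space and a starting point for which the iterates of Algorithm \ref{alg} tend to infinity in norm. If $\Lambda=\{\gamma^m:m\in\mathbb Z\}$, one can take $C=H$ and $F$ uniformly continuous on $H$.
\end{lem}

\begin{proof}
Take $G$ and its orbit from Lemma \ref{drift}, and put $\bar y_n=w_n-\gamma^{-1}\eta_nd_n$. The vectors $G(w_n)$ and $d_n$ are nonzero and tend to $0$, while $w_n$, $y_n$ and $\bar y_n$ tend to infinity. As $c_j\to0$, we have $\mu>0$ on $\Omega$. So $u(w_n)$ is strictly increasing by Lemma \ref{orbit}(a), and the points $w_n$ are distinct.

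\medskip\noindent\textbf{Step 1: bump functions.}
Where $|\zeta|>c_ju>0$, the $j$th term of $G$ is $\omega_j$ times the gradient of $\frac12(|\zeta|-c_ju)^2$. On a vector with radial, tangential and axial components $z_1,z_2,z_3$, the Hessian form of this function is
$$(z_1-c_jz_3)^2+(1-c_ju/|\zeta|)z_2^2 .$$
A positive combination of two such forms with different $c_j$ is positive definite. Thus $G$ is strongly monotone near each point of $\Omega$.

Choose closed balls $B_j$ with centre $w_j$ and radius $\rho_j\in(0,1]$, such that $B_j$ contains no other $w_n$ and $G$ is strongly monotone on $B_j$. Put $q_j(x)=(1-\|x-w_j\|/\rho_j)_+$. There are constants $L_j>0$ with
\begin{equation}\label{bump}
(q_j(x)-q_j(x'))^2\le L_j\langle G(x)-G(x'),x-x'\rangle\qquad\forall x,x'\in E .
\end{equation}
Indeed, let $l$ be the length of $[x,x']\cap B_j$. The left side is at most $l^2/\rho_j^2$. By monotonicity along the segment, the inner product is at least $l^2$ times the modulus of strong monotonicity on $B_j$.

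\medskip\noindent\textbf{Step 2: the feasible set.}
Let $H=E\times\ell^2$, where $\ell^2$ has basis $e_0,e_1,\dots$, and write its points as $(x,\xi)$. For $n\ge1$ put
\begin{gather*}
\delta_n=\tfrac12\|d_n\|,\qquad h_n=\eta_n\delta_n,\qquad\beta_n=2\|G(w_n)\|,\\
\hat w_n=(w_n,0),\qquad\hat r_n=(d_n,-\delta_n(e_0+e_n)),\qquad\hat z_n=\hat w_n-\hat r_n .
\end{gather*}
If all $\lambda_n$ are powers of $\gamma$, let $\kappa=0$ and $C=H$. Otherwise let $\rho$ bound $|\zeta|$ at all the points $x_n$, $w_n$, $w_n-d_n$, let $\kappa=4\rho/\gamma$, and let $C$ consist of the points $(x,\xi)$ with $\xi\ge0$ coordinatewise and
$$\langle V_n,(x,\xi)-\hat z_n\rangle\le0\quad(n\ge1),\qquad\text{where }V_n:=(d_n-G(w_n),\kappa e_n).$$
The vector $d_n-G(w_n)$ has no $u$-component and has norm at most $2\delta_n/\gamma$. So the $n$th inequality holds whenever $|\zeta(x)|\le\rho$ and $\xi_n=0$.

In both cases $C$ is closed and convex, and it contains $0$ and all the points $(x_n,0)$, $\hat w_n$, $\hat z_n$. In the first case $V_n=0$. Thus, in both cases,
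\begin{equation}\label{normal}
P_C(\hat z_n+V_n)=\hat z_n .
\end{equation}

\medskip\noindent\textbf{Step 3: the operator.}
Choose $\tau_j>0$ with
$$\tau_j\le\min\{2^{-j}\rho_j,\ 2^{-j}/L_j,\ (\gamma^{-1}-1)\beta_jh_j\},$$
and with $\tau_j\le\delta_jh_n$ for the finitely many $n$ such that $y_n$ or $\bar y_n$ lies in $B_j$.

For a real sequence $a=(a_j)_{j\ge1}$ tending to $0$, let $\Pi(a)$ maximize $\sum(a_jp_j-\frac12\tau_jp_j^2)$ over $\{p\ge0:\sum p_j\le1\}$. This set is weak$^*$ compact in $\ell^1$, and the objective is weak$^*$ upper semicontinuous and strictly concave. So $p=\Pi(a)$ exists and is unique. If $a_j\le0$, then $p_j=0$. If $a_n\ge\tau_n$ and $a_j\le0$ for $j\ne n$, then $p_n=1$. Write $\Delta$ for the difference between the values at two arguments. Adding the two optimality conditions gives
\begin{equation}\label{Pi}
\sum\tau_j(\Delta p_j)^2\le\sum\Delta a_j\Delta p_j\le2\|\Delta a\|_\infty .
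\end{equation}

Put $f_j=\delta_j(e_0+e_j)+\kappa e_j$ and define
$$F(x,\xi)=\Big(G(x),\ \sum_{j\ge1}\tilde p_j\beta_je_j-\sum_{j\ge1}p_jf_j\Big),$$
where $p=\Pi(a)$, $\tilde p=\Pi(\tilde a)$, and
$$a_j=\tau_jq_j(x)-\langle f_j,\xi\rangle,\qquad\tilde a_j=\beta_j(\xi_j-h_j).$$
Both sequences tend to $0$, and both are Lipschitz functions of $(x,\xi)$ in the supremum norm. Since $\|w_j\|>1$, we have $q_j(0)=0$. So $F(0)=0$ and $0\in\SOL$.

By \eqref{Pi} and \eqref{bump},
\begin{align*}
\langle\Delta F,\Delta(x,\xi)\rangle&=\langle\Delta G,\Delta x\rangle+\sum\Delta\tilde p_j\Delta\tilde a_j+\sum\Delta p_j(\Delta a_j-\tau_j\Delta q_j)\\
&\ge\langle\Delta G,\Delta x\rangle-\tfrac14\sum\tau_j(\Delta q_j)^2\ge0 .
\end{align*}
Thus $F$ is monotone.

By \eqref{Pi}, each $p_j$ and $\tilde p_j$ is uniformly continuous on $H$. The series $\sum\tilde p_j\beta_je_j$ converges uniformly, because $\sum\tilde p_j\le1$ and $\beta_j\to0$. If $\kappa=0$, the same holds for $\sum p_jf_j$, and $F$ is uniformly continuous on $H$. If $\kappa>0$, then on $C$ we have $p_j=0$ unless $x\in B_j$. A bounded set meets only finitely many $B_j$, so $F$ is uniformly continuous on bounded subsets of $C$.

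\medskip\noindent\textbf{Step 4: the iterates.}
Start Algorithm \ref{alg} at $(x_1,0)$, and suppose that its iterates up to time $n$ are the points $(x_j,0)$. The extrapolated point is $\hat w_n\in C$. There $a_n=\tau_n$, the other $a_j$ vanish, and $\tilde a\le0$. So $F(\hat w_n)=(G(w_n),-f_n)=\hat r_n-V_n$, and \eqref{normal} gives $r(\hat w_n)=\hat r_n\ne0$.

The trial points for the steps $\eta_n$ and $\eta_n/\gamma\le1$ are
$$(y_n,h_n(e_0+e_n))\quad\text{and}\quad(\bar y_n,\gamma^{-1}h_n(e_0+e_n)).$$
At both points $a\le0$, by the choice of the $\tau_j$. At the first, $\tilde a\le0$ and $F=(G(y_n),0)$. This step passes \eqref{armijo}, by \eqref{acc} and $\|\hat r_n\|^2=\frac32\|d_n\|^2$.

At the second point $\tilde a_n\ge\tau_n$ and the other $\tilde a_j$ are negative, so $F=(G(\bar y_n),\beta_ne_n)$. Its inner product with $\hat r_n$ is
$$\langle G(\bar y_n),d_n\rangle-\beta_n\delta_n\le\langle G(w_n),d_n\rangle-\|G(w_n)\|\|d_n\|\le0 .$$
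This step fails \eqref{armijo}. By monotonicity, so do all larger trial steps.

The line search therefore returns $\eta_n$. By \eqref{step}, the projection of $\hat w_n$ onto the resulting half-space is $(x_{n+1},0)$, which lies in $C$. This completes the induction, and $\|(x_n,0)\|\ge u_n\to\infty$.
\end{proof}

\begin{thm}\label{nec}
Under Assumption \ref{A2}, Algorithm \ref{alg} converges on every problem if and only if {\rm(S)} holds. If {\rm(S)} fails, there are a problem in a separable Hilbert space and a starting point for which $\|x_n\|\to\infty$.
\end{thm}

\begin{proof}
Combine Theorem \ref{suff} with Lemmas \ref{dual} and \ref{lift}.
\end{proof}

\section{Affine Feasible Sets}\label{S6}

We return to the setting of \cite{SI} and study perturbations of the boundary case of Lemma \ref{easy}(c).

\begin{asm}\label{A3}
We have $\alpha_n=\alpha_n^0+\chi_n$, where $\alpha_n^0$ alternates between numbers $a,a'\in(0,1)$ with $a+a'+3aa'=1$. The sequence $\{\chi_n\}$ is nonincreasing, tends to $0$, and satisfies $\sum\chi_n^2=\infty$.
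\end{asm}

We call $\gamma$ \emph{resonant} if $(1-a)/(1-a')$ is an integer power of $\gamma$. Let $b_n^0$ be the sequence \eqref{bn} formed from $\alpha_n^0$. From \eqref{per} and the identity $b_n-b_n^0=\alpha_n(b_{n+1}-b_{n+1}^0)+\chi_n(1+b_{n+1}^0)$ we get
\begin{equation}\label{b0}
b_n^0+b_{n+1}^0=1,\qquad\chi_n\le b_n-b_n^0\le\frac{2\chi_n}{1-\alpha}.
\end{equation}

\begin{lem}\label{powers}
The set $\{\gamma^m:m\in\mathbb Z\}$ is amplifying in each of the following cases:
\begin{itemize}
\item[(a)] $\alpha_n$ converges to a limit greater than $1/3$;
\item[(b)] Assumption \ref{A3} holds and $\gamma$ is resonant.
\end{itemize}
\end{lem}

\begin{proof}
Fix $N,K,\bar\lambda$. We choose steps for which the sum in \eqref{amp} tends to infinity with $N'$.

(a) Let $\alpha_\infty$ be the limit and take $\lambda_n\equiv\lambda$. The summands tend to $(3\alpha_\infty-1)(1-\alpha_\infty)^{-3}\lambda^2-K\lambda^4$. This is positive when $\lambda$ is a small power of $\gamma$.

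(b) Let $\bar s_n$ be the largest number of the form $\gamma^m/(1-a)$, $m\in\mathbb Z$, that does not exceed $\min\{\bar\lambda,(1-\alpha)\sqrt{\chi_n/K}\}$. Put $\lambda_n=(1-\alpha_n^0)\bar s_n$. By resonance, each $\lambda_n$ is a power of $\gamma$. We have
$$s_{n+1}-\bar s_{n+1}=\alpha_n(s_n-\bar s_n)+\chi_n\bar s_n+(\bar s_n-\bar s_{n+1}).$$
Since $\bar s_n$ is nonincreasing, its differences are square summable. Lemma \ref{seq} gives $\sum(s_{n+1}-s_n)^2=O(1+\sum\chi_n^2\bar s_n^2)$, uniformly in $N'$. By \eqref{b0},
$$2b_ns_ns_{n+1}-s_{n+1}^2\ge2\chi_ns_ns_{n+1}-(s_{n+1}-s_n)^2+b_n^0s_n^2-b_{n+1}^0s_{n+1}^2 .$$
For $n>N$, both $s_n$ and $s_{n+1}$ are at least $(1-\alpha)\bar s_n$. Also $K\lambda_n^4\le(1-\alpha)^2\chi_n\bar s_n^2$. So the sum in \eqref{amp} is at least
$$\sum_{n=N}^{N'-1}\big((1-\alpha)^2-O(\chi_n)\big)\chi_n\bar s_n^2-O(1).$$
This tends to infinity, because $\bar s_n^2\ge\gamma^2(1-\alpha)^2\chi_n/K$ for large $n$.
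\end{proof}

\begin{thm}\label{mono}
Let Assumption \ref{A2} hold and let $\{\alpha_n\}$ be nondecreasing or nonincreasing. If $\sum(\alpha_n-1/3)_+^2<\infty$, then Algorithm \ref{alg} converges on every problem. Otherwise there is a problem with $C=H=\ell^2$ and $F$ uniformly continuous on $H$ such that $\|x_n\|\to\infty$ from some starting point.
\end{thm}

\begin{proof}
The first claim follows from Lemma \ref{easy}(a) and Theorem \ref{suff}. If the series diverges, then either $\lim\alpha_n>1/3$, or Assumption \ref{A3} holds with $a=a'=1/3$. In the second case every $\gamma$ is resonant. Apply Lemmas \ref{powers} and \ref{lift}.
\end{proof}

For example, if $0<c<2/3$ and $p>0$, the factors $\frac13+cn^{-p}$ guarantee convergence exactly when $p>1/2$. We now show that the resonance in Lemma \ref{powers}(b) is essential.

\begin{thm}\label{res}
Let Assumptions \ref{A2} and \ref{A3} hold, and suppose that $n\chi_n^2\to0$. Then Algorithm \ref{alg} converges on every affine problem if and only if $\gamma$ is not resonant. For every $\gamma$ there is a problem, with $C$ closed and convex, on which $\|x_n\|\to\infty$ from some starting point.
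\end{thm}

\begin{proof}
If $\gamma$ is resonant, Lemmas \ref{powers} and \ref{lift} give a counterexample with $C=H$. Some $\gamma$ is always resonant, so (S) fails by Theorem \ref{suff}. The last claim then follows from Theorem \ref{nec}.

Now let $\gamma$ be non-resonant and $C$ affine, and suppose that the method does not stop. Translate a solution to the origin, so that $C$ is a closed subspace. Replacing $F$ by $P_CF$ and $H$ by $C$ changes neither the iterates nor $\SOL$. We may thus assume that $C=H$. Then $r=F$ and $k_n=x_{n+1}-w_n$.

We use Section \ref{S4} with $g_n=1-b_n^0$ and $1+\varepsilon_n=(b_n/b_n^0)^2$. By \eqref{b0}, equation \eqref{eq} holds, $0\le\varepsilon_n=o(n^{-1/2})$, and
\begin{equation}\label{An}
A_n=\sqrt{b_n^0}\,\big(v_{n+1}-\sqrt{1+\varepsilon_n}\,v_n\big).
\end{equation}
Lemma \ref{quartic}(b) gives
\begin{equation}\label{slow}
R_n^2+\sum_{j<n}D_j\le n^{o(1)} .
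\end{equation}

\medskip\noindent\textbf{Claim.} \emph{Let $W=\lceil\log^2n\rceil$. If $n$ is large and $\|v_n\|\ge n^{-1/3}$, then $D_j\ge n^{-1/20}\|v_n\|^3$ for some $j\in[n,n+W]$.}

\medskip
Suppose that this fails for infinitely many $n$. The estimates below hold as $n\to\infty$ through these values, uniformly in $j\in[n,n+W]$, and their constants may depend on the problem. Put
$$v=\|v_n\|,\qquad R=1+R_{2n}=n^{o(1)},\qquad\delta=Wn^{-1/40}v^{1/2}.$$
Then $v\le2R$ and $\delta\to0$. By \eqref{D} and \eqref{An}, both $v_j$ and $v_{j+1}$ have the form $(1+o(1))v_n+O(\delta v)$, where $1+o(1)$ is a scalar. Hence
\begin{equation}\label{kj}
\|k_j\|=(1-\alpha_j^0+o(1))v .
\end{equation}
Moreover, the unit vectors along $k_j$ and along $w_{j+1}-w_j=k_j+\alpha_{j+1}v_{j+1}$ are within $O(\delta)$ of $v_n/v$.

Put $M_j=\|F(y_j)\|$ and $T_j=\langle F(w_j),F(y_j)\rangle/M_j$. The formula for the projection onto a half-space and \eqref{armijo} give
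\begin{equation}\label{Tj}
\frac{k_j}{\|k_j\|}=-\frac{F(y_j)}{M_j},\qquad\|k_j\|=\eta_jT_j,\qquad T_j^2\le\|F(w_j)\|^2\le\frac2\sigma M_jT_j .
\end{equation}

We first bound $M_j$. By \eqref{D},
$$\langle F(y_j),y_j\rangle=\langle F(y_j),x_{j+1}\rangle\le M_jD_j/\|k_j\|=o(M_j).$$
Apply monotonicity to $y_j$ and the unit vector $F(y_j)/M_j$. Since $F$ is bounded on the unit ball, we get $M_j\le\langle F(y_j),y_j\rangle+O(1+\|y_j\|)$. By \eqref{Tj} and $\eta_j\le1$, we also have $\|y_j-w_j\|^2\le\frac2\sigma M_j\|k_j\|$. Therefore $M_j=O(R+\sqrt{M_jR})$, that is, $M_j=O(R)$.

Now \eqref{kj} and \eqref{Tj} give
\begin{equation}\label{range}
\tfrac12(1-\alpha)v\le T_j=O(R),\qquad\frac{\delta\|F(w_j)\|}{T_j}=O\big(\delta\sqrt{R/v}\big)=o(1).
\end{equation}
For $j<n+W$ let $e$ be the unit vector along $w_{j+1}-w_j$. Monotonicity gives $\langle-F(w_{j+1}),e\rangle\le\langle-F(w_j),e\rangle$. By \eqref{Tj} and \eqref{range}, the two sides are $(1+o(1))T_{j+1}$ and $(1+o(1))T_j$. Thus $\log(T_{j+1}/T_j)\le o(1)$.

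On the other hand, \eqref{kj} and \eqref{Tj} give
$$\log\frac{T_{j+1}}{T_j}=\pm\log\frac{1-a}{1-a'}+\log\frac{\eta_j}{\eta_{j+1}}+o(1).$$
The middle term is an integer multiple of $\log\gamma$. As $\gamma$ is not resonant, the left side stays bounded away from $0$. Hence $T_{j+1}\le qT_j$ for a fixed $q<1$. After $W$ steps, \eqref{range} yields $n^{-1/3}=O(q^WR)$. This is impossible, and the claim is proved.

\medskip
For large $n$ we have $\varepsilon_n\le n^{-1/2}$, so the claim gives
$$\varepsilon_n\|v_n\|^2\le n^{-7/6}+n^{-7/60}\sum_{j=n}^{n+W}D_j .$$
By \eqref{slow}, the sum of the right side over $N\le n<2N$ is at most $N^{-7/60+o(1)}$. Summing over powers of two gives $\sum\varepsilon_n\|v_n\|^2<\infty$, and Lemma \ref{finish} completes the proof.
\end{proof}

\section{Final Remarks}\label{S7}

For nonnegative inertial factors bounded away from $1$, condition (S) describes exactly how far the convergence theorem of \cite{SI} extends over all closed convex sets. Neither monotonicity of the factors nor the pointwise bound $1/3$ is needed, although the geometric mean of the factors cannot exceed $1/3$ asymptotically.

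On affine sets we have settled the monotone sequences and the family in Theorem \ref{res}, but not arbitrary sequences. That theorem shows that a complete criterion for affine sets must involve $\gamma$. Our counterexamples use infinitely many coordinates to control the line search, although their iterates stay in a three-dimensional subspace. We do not know the exact criterion in a fixed finite dimension, or for globally Lipschitz operators.

\end{document}
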